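\documentclass[technote]{IEEEtran}

\usepackage{amsmath}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}

\begin{document}
\title{A Short Proof of Log-concavity in $b$ of the Marcum Function $Q_\nu(a,b)$ for $\nu\geq 1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu (2011) proved that the generalized Marcum Q function $Q_\nu(a,b)$ is log-concave in $b\in[0,\infty)$ for all $a\geq 0$ exactly when $\nu\geq 1/2$. We derive this theorem, with strict log-concavity, from one power series identity and one change of variable. A separate short argument shows that $1-Q_\nu(a,b)$ is also log-concave in $b$ for all $a\geq 0$ exactly when $\nu\geq 1/2$, which covers a case that Yu left open.
\end{abstract}

\begin{IEEEkeywords}
increasing failure rate; log-concavity; Marcum Q function; Mills ratio; noncentral chi distribution.
\end{IEEEkeywords}

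\section{Introduction}
Detection and error probabilities in radar and wireless communications are often expressed through the generalized Marcum Q function \cite{M60, SBZ}. For $\nu>0$ and $a,b\geq 0$ this is
\begin{equation}
\label{def}
Q_\nu(a,b)=\int_b^\infty f(t)\,{\rm d}t,\quad
f(t)=\frac{t^\nu}{a^{\nu-1}}\,e^{-\frac{t^2+a^2}{2}}I_{\nu-1}(at),
\end{equation}
with the limiting value understood at $a=0$. Here
\begin{equation}
\label{bessel}
I_{\nu-1}(t)=\sum_{k=0}^\infty\frac{(t/2)^{2k+\nu-1}}{k!\,\Gamma(\nu+k)}
\end{equation}
is the modified Bessel function of the first kind. In statistical terms, $f$ is the density of the noncentral $\chi$ distribution with $2\nu$ degrees of freedom, $Q_\nu(a,b)$ is its survival function, and $Q_\nu(a,b)/f(b)$ is its Mills ratio.

Sun and Baricz \cite{SB08} showed that $Q_\nu(a,b)$ is strictly log-concave in $b$ for $\nu>1$. Sun, Baricz and Zhou \cite[Conjecture~1]{SBZ} conjectured log-concavity for $1/2\leq\nu\leq 1$. Yu \cite[Theorem~1]{Y11} proved the conjecture and showed, by taking $a=0$, that $1/2$ cannot be lowered. The purpose of this note is a simpler proof of Yu's theorem, which we obtain in a slightly stronger form.

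\begin{theorem}
\label{main}
Fix $a\geq 0$. If $\nu\geq 1/2$, then $Q_\nu(a,b)$ is strictly log-concave in $b\in[0,\infty)$. If $0<\nu<1/2$, then it is not log-concave there.
\end{theorem}

The only earlier proof we know for the full range $\nu\geq 1/2$ is the one in \cite{Y11}. It first shows that $f'(t)/(tf(t))$ decreases, using a Bessel recurrence, an integral representation and a theorem on total positivity. From this it deduces that $f$ is unimodal, and log-concave to the right of its mode. It then treats $Q_\nu$ separately on the two sides of the mode and joins the pieces.

We keep Yu's intermediate property, in the equivalent form that $f(\sqrt{x})$ is log-concave, but read it off the series (\ref{bessel}). A single substitution in the Mills ratio then replaces all the later steps. The proof of Theorem~\ref{main} thus needs no Bessel function theory beyond (\ref{bessel}), no total positivity, no analysis of the mode, and no theorem on integrals of log-concave functions. The boundary values $\nu=1/2$ and $a=0$ are covered along with the others.

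The corresponding ratio for the lower tail leads to a companion result, which is not used in proving Theorem~\ref{main}.

\begin{theorem}
\label{cdf}
Let $\nu>0$. Then $1-Q_\nu(a,b)$ is log-concave in $b\in[0,\infty)$ for every $a\geq 0$ precisely when $\nu\geq 1/2$.
\end{theorem}

Sufficiency was proved in \cite{SBZ} for $\nu\geq 3/2$, and the range $1/2\leq\nu<3/2$ is part of Conjecture~2 of that paper. By studying when $f$ itself is log-concave, Yu \cite{Y11} covered $\nu\geq 1/2$ with $a\leq 1$ and, with one step checked numerically, $\nu\geq\nu_0\approx 0.7845$ with any $a\geq 0$. The case $1/2\leq\nu<\nu_0$, $a>1$ is listed there as open. The ingredients of our proof are known (see \cite{A74, S14}), but we have not seen this conclusion drawn from them. We do not revisit Yu's criteria for log-concavity of $f$. For log-concavity in $b^2$, $a^2$ and $\nu$, see Finner and Roters \cite{FR97}.

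Section~II contains the two proofs, each preceded by a lemma.

\section{Proof of Main Results}
Fix $\nu>0$ and $a\geq 0$, put $c=a^2/4$, and let
$$\phi(x)=\sum_{k=0}^\infty u_k(x),\qquad u_k(x)=\frac{(cx)^k}{k!\,\Gamma(\nu+k)}.$$
By (\ref{def}) and (\ref{bessel}) we have $f(t)=g(t^2)$ for $t>0$, where
\begin{equation}
\label{g}
g(x)=2^{1-\nu}\,x^{\nu-1/2}\,e^{-(x+a^2)/2}\,\phi(x).
\end{equation}
This includes the case $a=0$, in which $\phi\equiv 1/\Gamma(\nu)$.

\begin{lemma}
\label{phi}
The function $\phi$ is log-concave on $(0,\infty)$.
\end{lemma}
\begin{IEEEproof}
From $u_{k+1}'=cu_k/(\nu+k)$ and $xu_k'=ku_k$ we get
$$\phi'=\sum_k\frac{c\,u_k}{\nu+k},\quad x\phi'=\sum_j ju_j,\quad x\phi''=\sum_k\frac{c\,k\,u_k}{\nu+k}.$$
These series converge absolutely. Multiplying out, and then pairing the terms $(j,k)$ and $(k,j)$, gives
\begin{align*}
x\left((\phi')^2-\phi\phi''\right)&=c\sum_{j,k}\frac{j-k}{\nu+k}\,u_ju_k\\
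&=c\sum_{j>k}\frac{(j-k)^2}{(\nu+j)(\nu+k)}\,u_ju_k\geq 0.
\end{align*}
Thus $(\log\phi)''\leq 0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Write $Q(b)=Q_\nu(a,b)$. For $b>0$, the substitution $t=\sqrt{b^2+s}$ in (\ref{def}) gives
\begin{equation}
\label{mills}
\frac{Q(b)}{f(b)}=\int_0^\infty\frac{g(b^2+s)}{g(b^2)}\cdot\frac{1}{2\sqrt{b^2+s}}\,{\rm d}s.
\end{equation}
Let $\nu\geq 1/2$. Every factor in (\ref{g}) is then log-concave, so the increment $\log g(x+s)-\log g(x)$ is nonincreasing in $x$. Of the two positive factors in the integrand of (\ref{mills}), the first is therefore nonincreasing in $b$, and the second is strictly decreasing. Hence $Q/f$ is strictly decreasing on $(0,\infty)$, and so is $(\log Q)'=-f/Q$. Since $Q$ is continuous at $0$, $\log Q$ is strictly concave on $[0,\infty)$.

Let $\nu<1/2$. As $b\downarrow 0$ we have $Q(b)\to 1$ and, by (\ref{g}), $f(b)\to\infty$. So $(\log Q)'(b)\to-\infty$ as $b\downarrow 0$, and $(\log Q)'$ cannot be nonincreasing.
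\end{IEEEproof}

{\bf Remark 1.} For $a>0$, Lemma~\ref{phi} is equivalent to the Tur\'an type inequality $I_{\nu-1}I_{\nu+1}\leq I_\nu^2$ of Thiruvenkatachar and Nanjundiah \cite{TN51}; see \cite{B15} for its history. The pairing of terms is the usual device behind Chebyshev's sum inequality and the Biernacki--Krzy\.z rule for quotients of power series \cite{BK55}.

{\bf Remark 2.} Shifting the variable in the Mills ratio is the standard way to see that a log-concave density has an increasing failure rate; see, e.g., \cite{BP75}. Applied to the noncentral $\chi^2$ density $g(x)/(2\sqrt{x})$, that argument needs $\nu\geq 1$. In (\ref{mills}) the Jacobian $1/(2\sqrt{x})$ stays outside the quotient, so it only has to be decreasing, not log-concave. This accounts for the gain from $1$ to $1/2$.

For Theorem~\ref{cdf} we use the monotonicity of a quotient of Bessel functions. Results of this kind are classical (see \cite{A74} for consecutive orders), and we include the usual Wronskian argument to cover the range we need.

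\begin{lemma}
\label{ratio}
If $\mu>\lambda>-1$ and $\mu+\lambda\geq 0$, then $I_\mu/I_\lambda$ is increasing on $(0,\infty)$.
\end{lemma}
\begin{IEEEproof}
Both functions are positive by (\ref{bessel}). Put $W=t(I_\mu'I_\lambda-I_\mu I_\lambda')$. The differential equation $(tI_\mu')'=(t+\mu^2/t)I_\mu$ \cite[(9.6.1)]{AS72} and its counterpart for $I_\lambda$ give
$$W'=(\mu^2-\lambda^2)\,I_\mu I_\lambda/t\geq 0.$$
By (\ref{bessel}), $W/(I_\mu I_\lambda)\to\mu-\lambda>0$ as $t\downarrow 0$. So $W$ is positive near $0$, hence on all of $(0,\infty)$, and $(I_\mu/I_\lambda)'=W/(tI_\lambda^2)>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{cdf}]
Write $F(b)=1-Q_\nu(a,b)$. We have $F(0)=0$ and $(\log F)'=f/F$ on $(0,\infty)$. With the convention $\log 0=-\infty$, $F$ is thus log-concave on $[0,\infty)$ if and only if $F/f$ is nondecreasing on $(0,\infty)$. For $\nu,a,b>0$ there is the well-known expansion
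$$F(b)=e^{-(a^2+b^2)/2}\sum_{k=0}^\infty\left(\frac{b}{a}\right)^{\nu+k}I_{\nu+k}(ab),$$
obtained by repeated integration by parts; see \cite[(14)]{S14} with $x=a^2/2$ and $y=b^2/2$. Dividing by $f(b)/a$ gives
\begin{equation}
\label{lower}
\frac{aF(b)}{f(b)}=\sum_{k=0}^\infty\left(\frac{b}{a}\right)^k\frac{I_{\nu+k}(ab)}{I_{\nu-1}(ab)}.
\end{equation}
If $\nu\geq 1/2$, then Lemma~\ref{ratio} applies with $\mu=\nu+k$ and $\lambda=\nu-1$, so every term of (\ref{lower}) increases in $b$. This proves log-concavity for $a>0$, and it passes to the pointwise limit $a=0$.

Conversely, suppose that $F$ is log-concave for every $a>0$, and set $b=t/a$ in (\ref{lower}). The right side is then nondecreasing in $t$. For fixed $t$ it is a convergent power series in $a^{-2}$, so it tends to its constant term $I_\nu(t)/I_{\nu-1}(t)$ as $a\to\infty$. This quotient is therefore nondecreasing as well. The large-argument expansion \cite[(9.7.1)]{AS72} gives
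$$\frac{I_\nu(t)}{I_{\nu-1}(t)}=1+\frac{1-2\nu}{2t}+O(t^{-2}),\qquad t\to\infty.$$
A nondecreasing function cannot exceed its limit at infinity, so $\nu\geq 1/2$.
\end{IEEEproof}

\end{document}
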